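\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[top=2cm,bottom=2cm,left=2.2cm,right=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Np}{\mathbb{N}_+}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\Pat}{\operatorname{Pat}}
\newcommand{\eqdef}{\stackrel{\mbox{\upshape\tiny def.}}{=}}

\title{Definable Neural Networks Have Finite Sample Complexity:\\
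A Short Proof Without Cell Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof, from the axioms of o-minimality, of the theorem of Kratsios, Cousins, S\'aez de Oc\'ariz Borde, Kim and Brugiapaglia that feedforward networks with definable gates and unbounded weights have finite agnostic sample complexity. The earlier proofs known to us rest on the cell decomposition theorem. We replace it by a half-page argument for uniform finiteness over the reals, based on the fact that a countable definable subset of the line is finite. Classification and regression then follow from a single statement. Beyond elementary measure theory and probability, the only result quoted is Hoeffding's inequality. We obtain the original classification rate, and the regression rate without its squared logarithm.
\end{abstract}

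\section{Introduction}

The layers of most neural networks are built from arithmetic, comparisons and a few special functions such as the exponential. Such layers are definable in an o-minimal structure. Kratsios et al.~\cite[Theorems~3.1 and~3.2]{KCSKB} showed that this property suffices for generalization. For any fixed feedforward architecture with definable gates, empirical risk converges to true risk uniformly over all weights, at a rate independent of the data distribution.

The hypothesis is elementary: it asks that definable subsets of the \emph{line} be finite unions of points and intervals. The proof, in contrast, passes through cell decomposition, the structure theorem for definable sets in \emph{every} dimension. That theorem describes continuity and topology, while the conclusion only requires counting. It is natural to ask whether the detour is needed.

\begin{center}
\fbox{\emph{Can finite sample complexity be derived directly from the definition of o-minimality?}}
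\end{center}

We show that it can, for both classification (Theorem~\ref{thm:class}) and regression (Theorem~\ref{thm:reg}), and for every o-minimal structure on the real field. The geometric part of the proof consists of two short inductions, each of which removes one real parameter at a time. The first bounds the size of the finite sets in a definable family. The second bounds the number of patterns that a definable family produces on a sample.

\paragraph{Takeaways.}
Our contribution is the first induction, which proves Proposition~\ref{prop:key}. That proposition is classical, and it is where the difficulty of the theorem lies. Our proof of it uses no cells, no monotonicity theorem and no continuity of definable functions. The later steps are streamlined forms of known arguments. We prove them in full, so that no lemma of~\cite{KCSKB}, no theorem of model theory and no theorem of learning theory is assumed.

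\section{Background and Preliminaries}

The link between o-minimality and learning goes back to Laskowski~\cite{Las}, who showed that definable families in o-minimal structures have finite VC dimension. Macintyre and Sontag~\cite{MS} applied this to sigmoidal networks, and Karpinski and Macintyre~\cite{KM} gave explicit bounds for Pfaffian networks. Krapp and Wirth~\cite{KW} treated agnostic learning of definable classifiers, neural networks included, with attention to measurability. Definable bounded losses also appear in the study of sample average approximation~\cite{NWG}.

The proof in~\cite{KCSKB} appeals to cell decomposition for a polynomial bound on the number of labelings. It then invokes the fundamental theorem of PAC learning for classification, and the fat-shattering theorem of~\cite{ABCH} for regression. The most economical proof of the polynomial bound that we know is the induction on parameters of Johnson and Laskowski~\cite{JL}; see also~\cite{ADHMS}, which records earlier proofs by Karpinski--Macintyre and by Wilkie. That induction takes \emph{uniform finiteness} as its input. Uniform finiteness is due to Knight, Pillay and Steinhorn~\cite{KPS}, following work of van den Dries over the reals~\cite{vdD84}. Its standard proof~\cite[Chapter~3]{vdD98} has three stages: the monotonicity theorem, a finiteness lemma in the plane, and a simultaneous induction on cell decomposition, piecewise continuity and uniform finiteness. The recent extension to d-minimal structures~\cite{FH} likewise goes through a decomposition theorem. Appendix~\ref{s:key} replaces all three stages.

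\subsection{Notation and Terminology}

We write $I_A$ for the indicator of a set $A$, and $I(\cdot)\in\{0,1\}$ for the truth value of a statement. The space $\R^0$ is a single point. The \emph{fibre} of $A\subseteq\R^m\times\R^k$ over $u\in\R^m$ is $A_u\eqdef\{y:(u,y)\in A\}$.

A non-empty finite set $B\subseteq\R$ cuts the line into \emph{pieces}, namely the singletons of $B$ and the connected components of $\R\setminus B$. If the boundary $\partial E$ of a set $E\subseteq\R$ lies in $B$, then $I_E$ is constant on each piece, because intervals are connected.

\subsection{Background in Mathematical Logic: The Axioms}

\begin{definition}[O-Minimal Structure]
A \emph{structure on the real field} specifies, for each $n$, a Boolean algebra of subsets of $\R^n$, called \emph{definable}. These include the semi-algebraic sets, and are closed under Cartesian products and under the projections $\R^{n+1}\to\R^n$ that forget the last coordinate. The structure is \emph{o-minimal} if each definable subset of $\R$ is a finite union of points and open intervals. A map is definable if its graph is.
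\end{definition}

Any set described by a first-order formula is definable. Here a formula is a finite expression built from definable sets and maps, real constants, logical connectives and quantifiers over $\R$. Indeed, connectives are Boolean operations and $\exists$ is a projection, while substitutions are made by adding variables, imposing equations and projecting. For example, ``there is exactly one $y$'', ``for all sufficiently small $s>0$'' and ``$t\in\partial A_u$'' can all be expressed in this way.

O-minimality will enter only through two immediate consequences of its definition:
\begin{itemize}
\item[(O1)] A definable subset of $\R$ has finite boundary.
\item[(O2)] A countable definable subset of $\R$ is finite.
\end{itemize}

\subsection{Definable (Feedforward) Neural Networks}

We use the model of~\cite{KCSKB}. Let $\mathbb{G}$ be a collection of \emph{gates}, that is, of maps $g:\R^a\times\R^b\to\R^c$ taking an input and a parameter, with dimensions depending on the gate.

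\begin{definition}[$\mathbb{G}$-Neural Network]
Fix a finite directed acyclic graph. On input $x\in\R^{d_{in}}$, the nodes without parents take as their states the coordinates of $\Lambda x$, for a fixed $0$--$1$ matrix $\Lambda$. Every other node $v$ has a gate $g_v\in\mathbb{G}$ of compatible dimensions. Its state, and the output of the network, are
\begin{equation}\label{eq:net}
z_v=g_v\big((z_u)_{u\text{ a parent of }v},\,\theta_v\big),
\qquad
f_\theta(x)=A_{\rm out}\,(z_v)_{v\text{ childless}}\in\R^{d_{out}}.
\end{equation}
The parameter $\theta\in\R^P$ lists the matrix $A_{\rm out}$ and all the $\theta_v$. The map $f:(x,\theta)\mapsto f_\theta(x)$ is a \emph{$\mathbb{G}$-neural network}.
\end{definition}

\begin{assumption}[Definable Gates]\label{ass}
One o-minimal structure on the real field is fixed throughout, and all gates in $\mathbb{G}$ are definable in it.
\end{assumption}

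\paragraph{The Key Insight: Merge Finitely Many Fibres.}
Everything we need about definable sets follows from the next statement.

\begin{proposition}[Uniform Finiteness]\label{prop:key}
If $F\subseteq\R^m\times\R$ is definable and every fibre $F_u$ is finite, then $\sup_{u\in\R^m}|F_u|<\infty$.
\end{proposition}

The idea is to vary only the last coordinate of $u$. Rounding the fibres to a grid shows that their size is locally constant outside a countable definable set, which is finite by (O2). Finitely many test values of that coordinate therefore exhibit every size that occurs. The \emph{union} of the fibres over these test values is a finite set that is at least as large as each fibre, and it depends definably on one parameter fewer.

\section{Main Statistical Guarantees}

In both theorems $C\eqdef56^2$. The phrase ``with probability at least $1-\delta$'' means that the inequality holds on a Borel set of samples of at least that probability. No measurability hypothesis is needed.

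\begin{theorem}[Finite Sample Complexity: Binary Classification]\label{thm:class}
Under Assumption~\ref{ass}, let $f:\R^{d_{in}}\times\R^P\to\R$ be a $\mathbb{G}$-neural network. There is $K\ge3$, depending only on $f$, with the following property. Let $\varepsilon>0$ and $0<\delta\le1$, and let $(X,Y),(X_1,Y_1),\dots,(X_N,Y_N)$ be i.i.d.\ with any Borel law on $\R^{d_{in}}\times\{0,1\}$. If
\begin{equation}\label{eq:N}
N\ge C\,\frac{K+\ln(1/\delta)}{\varepsilon^2},
\end{equation}
then, with probability at least $1-\delta$,
\[
\sup_{\theta\in\R^P}\bigg|\mathbb{E}\Big[I\big(I_{(0,\infty)}(f_\theta(X))=Y\big)\Big]
-\frac1N\sum_{i=1}^N I\big(I_{(0,\infty)}(f_\theta(X_i))=Y_i\big)\bigg|\le\varepsilon .
\]
\end{theorem}

The same rate holds for every bounded definable loss.

\begin{theorem}[Finite Sample Complexity: Regression]\label{thm:reg}
Under Assumption~\ref{ass}, let $f:\R^{d_{in}}\times\R^P\to\R^{d_{out}}$ be a $\mathbb{G}$-neural network and let $\ell:\R^{d_{out}}\times\R^{d_{out}}\to[0,1]$ be definable. There is $K\ge3$, depending only on $f$ and $\ell$, with the following property. Let $\varepsilon>0$ and $0<\delta\le1$, and let $(X,Y),(X_1,Y_1),\dots,(X_N,Y_N)$ be i.i.d.\ with any Borel law on $\R^{d_{in}}\times\R^{d_{out}}$. If~\eqref{eq:N} holds, then, with probability at least $1-\delta$,
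\[
\sup_{\theta\in\R^P}\bigg|\mathbb{E}\big[\ell(f_\theta(X),Y)\big]-\frac1N\sum_{i=1}^N\ell(f_\theta(X_i),Y_i)\bigg|\le\varepsilon .
\]
\end{theorem}

Theorem~\ref{thm:class} is \cite[Theorem~3.1]{KCSKB}. Theorem~\ref{thm:reg} implies \cite[Theorem~3.2]{KCSKB}, which has $K\ln^2(K/\varepsilon)$ in place of $K$ in~\eqref{eq:N}. Indeed, the extra factor exceeds $1$ when $\varepsilon<1$, and the conclusion is trivial when $\varepsilon\ge1$. Rates without this logarithm are familiar in empirical process theory~\cite{Dud,Tal}, and we claim no novelty for them.

\paragraph{Intuition of Proofs: One Parameter at a Time.}
Consider a definable yes/no question about a data point and a parameter in $\R^p$, and move only the last coordinate of the parameter. By Proposition~\ref{prop:key}, the answer at each data point changes at a bounded number of breakpoints. On a sample of size $n$, the last coordinate may thus be placed at, just before, or just after one of $O(n)$ breakpoints. Each choice leaves a definable question with $p-1$ parameters, so there are $O(n^p)$ patterns of answers. Symmetrization and chaining turn this count into uniform convergence. Finally, a bounded loss is the average over $r\in[0,1]$ of the answers to ``does the loss exceed $r$?'', so regression costs only one more parameter.

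\paragraph{Scope and Limitations.}
As in~\cite{KCSKB}, the architecture is fixed and no explicit value of $K$ is obtained. Our proof of Proposition~\ref{prop:key} uses that $\R$ is Archimedean and that its intervals are uncountable and connected. It does not recover the result of~\cite{KPS} over other ordered structures, which the theorems above do not involve.

\section{From Theory to Practice: The Architectures Covered}

Our hypothesis is that of~\cite{KCSKB}, so the theorems apply to the definable architectures catalogued in~\cite[Section~4]{KCSKB}. For instance, the structure generated by the exponential function is o-minimal~\cite{Wil}. Affine maps, convolutions, ReLU, sigmoid, pooling, normalization and softmax attention all have first-order descriptions in it. This covers MLPs, CNNs, GNNs and transformers of fixed size assembled from these layers. Some models restrict their inputs or weights to a definable set, such as a finite vocabulary or a bounded range of frequencies. They are covered by Theorem~\ref{thm:general}, which allows arbitrary definable domains.

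\section{Conclusion}

The sample complexity bounds of~\cite{KCSKB} follow from two facts about definable subsets of the line: their boundaries are finite, and they are finite whenever they are countable. Neither the topology of definable sets in higher dimensions nor scale-sensitive dimension theory is required.

\subsection{Future Work}

The constant $K$ is determined by finitely many applications of Proposition~\ref{prop:key}, each of which bounds a whole family by the size of a single finite definable set. In structures where such sizes can be bounded from the defining formula, one could ask how the resulting $K$ compares with the bounds of~\cite{KM}.

\appendix

\section{Additional Background}

Let $A\subseteq\R^d\times\R^p$, and let $\bz=(z_1,\dots,z_n)$ be a tuple of points of $\R^d$, with repetitions allowed. The \emph{patterns} of $A$ on $\bz$ and the \emph{growth function} of $A$ are
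\[
\Pat_A(\bz)\eqdef\big\{(I_A(z_i,\theta))_{i=1}^n:\theta\in\R^p\big\}\subseteq\{0,1\}^n,
\qquad
\Pi_A(n)\eqdef\max_{\bz\in(\R^d)^n}|\Pat_A(\bz)|.
\]
We use Hoeffding's inequality~\cite{Hoe} in the following form. Let $\sigma$ be uniform on $\{-1,1\}^N$, let $s,a>0$, and let $w\in\R^N$ satisfy $\|w\|_2^2\le s$. Then
\begin{equation}\label{eq:hoeffding}
\Pr\big(|\langle\sigma,w\rangle|>\sqrt{2sa}\,\big)\le2e^{-a}.
\end{equation}

\section{Proofs}

\subsection{Proof of the Key Insight}\label{s:key}

Two devices below are borrowed. A definable set of exceptional parameters also appears in the classical planar finiteness lemma~\cite[Chapter~3]{vdD98}, and midpoints serve as test values in the quantifier elimination of~\cite{FR}. The use of (O2) to prove that a set is finite is folklore.

Call two finite subsets of $\R$ \emph{matched} if, for some $r>0$, each point of either set is at distance less than $r$ from exactly one point of the other. Matched sets are in bijection, so they have the same size. The purpose of this notion is that it is given by a first-order formula.

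\begin{proof}[Proof of Proposition~\ref{prop:key}]
We induct on $m$. For $m=0$ there is only one fibre. For $m\ge1$, write $u=(v,t)\in\R^{m-1}\times\R$ and put
\[
B_v\eqdef\{t\in\R:\text{ there are $s$ arbitrarily close to $t$ such that $F_{v,s}$ and $F_{v,t}$ are not matched}\}.
\]
The condition $t\in B_v$ is definable jointly in $(v,t)$.

\emph{Step 1: each $B_v$ is finite.}
Fix $v$. For $n\in\Np$ and finite $J\subseteq\mathbb{Z}$, let $E_{n,J}$ be the set of $t$ such that
\begin{itemize}
\item distinct points of $F_{v,t}$ are at least $2/n$ apart, and
\item $F_{v,t}$ is contained in $\bigcup_{j\in J}[\frac jn,\frac{j+1}n)$ and meets each of these intervals.
\end{itemize}
These countably many sets are definable, and they cover $\R$ because every fibre is finite. If $s,t\in E_{n,J}$, then $F_{v,s}$ and $F_{v,t}$ are matched with $r=1/n$: a point of either set has a partner in its own grid interval, and two partners would be less than $2/n$ apart. So no interior point of $E_{n,J}$ lies in $B_v$, and therefore
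\[
B_v\subseteq\bigcup_{n,J}\partial E_{n,J}.
\]
Thus $B_v$ is countable by (O1), and finite by (O2).

\emph{Step 2: removing the parameter $t$.}
The function $t\mapsto|F_{v,t}|$ is locally constant outside $B_v$, hence constant on each piece cut out by $B_v\cup\{0\}$. Every such piece meets the finite set
\[
T_v\eqdef\Big\{\tfrac{a+b}2+e:\ a,b\in B_v\cup\{0\},\ e\in\{-1,0,1\}\Big\}.
\]
Hence the finite set $F'_v\eqdef\bigcup_{s\in T_v}F_{v,s}$ satisfies $|F_{v,t}|\le|F'_v|$ for every $t\in\R$. The sets $F'_v$ are the fibres of the definable set
\[
F'=\{(v,y):\exists s\ (s\in T_v\text{ and }y\in F_{v,s})\}\subseteq\R^{m-1}\times\R,
\]
so their sizes are bounded by the induction hypothesis.
\end{proof}

\begin{corollary}[Breakpoints]\label{cor:break}
For every definable $A\subseteq\R^m\times\R$ there are definable functions $b_1,\dots,b_k:\R^m\to\R$, with $k\ge1$, such that $\partial A_u\subseteq\{b_1(u),\dots,b_k(u)\}$ for all $u$.
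\end{corollary}

\begin{proof}
By (O1) and Proposition~\ref{prop:key}, the sets $\{0\}\cup\partial A_u$ have size at most some $k$. Let $b_1(u)$ be the least point of this set. Let $b_{j+1}(u)$ be its next point after $b_j(u)$, or $b_j(u)$ itself if there is none.
\end{proof}

\subsection{Proofs of the General o-Minimal Bounds}

The next lemma is known, and its proof is a counting form of the induction in~\cite{JL,ADHMS}. Substituting a point just beside a breakpoint is also familiar from quantifier elimination~\cite{LW}.

\begin{lemma}[Definable Families Have Polynomially Many Patterns]\label{lem:growth}
For every definable $A\subseteq\R^d\times\R^p$ there is $c$ such that $\Pi_A(n)\le c\,n^p$ for all $n\in\Np$.
\end{lemma}

\begin{proof}
We induct on $p$, for all $d$ at once. For $p=0$ there is one pattern. For $p\ge1$, write $\theta=(v,t)\in\R^{p-1}\times\R$, and let $b_1(z,v),\dots,b_k(z,v)$ be the breakpoints of $A_{z,v}\subseteq\R$ from Corollary~\ref{cor:break}. For $1\le j\le k$ and $e\in\{-1,0,1\}$, consider the definable set
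\[
A^{j,e}\eqdef\big\{((z,z'),v):\ b_j(z',v)+es\in A_{z,v}\text{ for all sufficiently small }s>0\big\}\subseteq\R^{2d}\times\R^{p-1}.
\]
Fix $z_1,\dots,z_n$ and $\theta=(v,t)$. The points $b_j(z_a,v)$, for $j\le k$ and $a\le n$, cut $\R$ into pieces on which the indicators of all the sets $A_{z_i,v}$ are constant. The piece containing $t$ is one of these points, or has one of them as an endpoint. So for some $a,j,e$ it contains $b_j(z_a,v)+es$ for all small $s>0$, and then
\[
I_A(z_i,\theta)=I_{A^{j,e}}\big((z_i,z_a),v\big)\qquad(i=1,\dots,n).
\]
Thus each pattern of $A$ on $(z_i)_i$ is a pattern of some $A^{j,e}$ on one of the $n$ tuples $((z_i,z_a))_i$. It follows that $\Pi_A(n)\le n\sum_{j,e}\Pi_{A^{j,e}}(n)$, and the induction hypothesis applies to the $3k$ sets $A^{j,e}$.
\end{proof}

Measurability is usually deduced from cell decomposition as well, so we check it directly.

\begin{lemma}[Measurability]\label{lem:borel}
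Definable sets are Borel. Hence so are definable real-valued functions.
\end{lemma}

\begin{proof}
The second claim follows from the first by taking sublevel sets. The first is trivial in $\R^0$. Assume it in $\R^m$, and let $A\subseteq\R^m\times\R$ be definable with breakpoints $b_j$. Every open piece contains a rational. So $(u,t)\in A$ if and only if either $t=b_j(u)$ and $b_j(u)\in A_u$ for some $j$, or there is $q\in\mathbb{Q}$ with $q\in A_u$ and $(t-b_j(u))(q-b_j(u))>0$ for all $j$. By induction, the functions $b_j$ and the sets $\{u:b_j(u)\in A_u\}$ and $\{u:q\in A_u\}$ are Borel. Hence $A$ is a countable union of Borel sets.
\end{proof}

\subsection{Proofs of the Statistical Guarantees}

What remains is classical: Dudley's packing and chaining argument~\cite{Dud}, and the symmetrization of Vapnik and Chervonenkis~\cite{VC}. We need only a weak consequence of Lemma~\ref{lem:growth}: for every definable $A\subseteq\R^d\times\R^p$ there is $D\ge1$ such that
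\begin{equation}\label{eq:D}
\big(\ln\Pi_A(n)\big)^3\le D^2n\qquad\text{for all }n\in\Np .
\end{equation}

\begin{lemma}[Few Patterns Cannot Fit Random Signs]\label{lem:signs}
Assume~\eqref{eq:D}. Let $\bz\in(\R^d)^N$, let $\lambda\ge1$, and let $\sigma$ be uniform on $\{-1,1\}^N$. Then
\[
\Pr\Big(\max_{w\in\Pat_A(\bz)}|\langle\sigma,w\rangle|>14\sqrt{N(D+\lambda)}\Big)\le e^{-\lambda}.
\]
\end{lemma}

\begin{proof}
For $j\ge0$, let $U_j$ be a maximal subset of $\Pat_A(\bz)$ in which any two elements differ in more than $4^{-j}N$ coordinates. We claim that $\ln|U_j|\le2^{j+1}D$. We may assume $M\eqdef|U_j|\ge2$. Draw $n\eqdef\lceil2\cdot4^j\ln M\rceil\le4^{j+1}\ln M$ coordinates uniformly and independently. Two distinct elements of $U_j$ agree on all of them with probability at most $\exp(-4^{-j}n)\le M^{-2}$. There are fewer than $M^2$ pairs, so some draw separates them all, whence $M\le\Pi_A(n)$. Now~\eqref{eq:D} gives $(\ln M)^3\le D^24^{j+1}\ln M$, proving the claim.

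Put $U_{-1}\eqdef\{0\}$. For each $j\ge0$ and $w\in U_j$, choose $w'\in U_{j-1}$ with $\|w-w'\|_2^2\le4^{1-j}N$. This is trivial for $j=0$, and possible by maximality of $U_{j-1}$ for $j\ge1$. Call $w-w'$ a \emph{link of level $j$}. Since $U_j=\Pat_A(\bz)$ once $4^j>N$, every pattern is a finite sum of links, at most one from each level.

Apply~\eqref{eq:hoeffding} to each link of level $j$, with $s=4^{1-j}N$ and $a=2^{j+1}(D+\lambda)$. Outside an event of probability at most
\[
\sum_{j\ge0}2|U_j|\,e^{-2^{j+1}(D+\lambda)}\le2\sum_{j\ge0}e^{-2^{j+1}\lambda}\le\frac{2e^{-2\lambda}}{1-e^{-2\lambda}}\le e^{-\lambda},
\]
every link $y$ of every level $j$ satisfies $|\langle\sigma,y\rangle|\le4\cdot2^{-j/2}\sqrt{N(D+\lambda)}$. The lemma follows because $4\sum_{j\ge0}2^{-j/2}<14$.
\end{proof}

\begin{lemma}[Uniform Convergence for Definable Sets]\label{lem:sets}
Let $A\subseteq\R^d\times\R^p$ be definable, let $D\ge1$ satisfy~\eqref{eq:D}, and put $K\eqdef D+2$. Let $\mu$ be a Borel probability measure on $\R^d$, let $\varepsilon>0$ and $0<\delta\le1$, and assume~\eqref{eq:N}. Then, for all $\bz$ outside a Borel set of $\mu^N$-measure at most $\delta$,
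\begin{equation}\label{eq:sets}
\sup_{\theta\in\R^p}\bigg|\int I_A(z,\theta)\,d\mu(z)-\frac1N\sum_{i=1}^NI_A(z_i,\theta)\bigg|\le\varepsilon .
\end{equation}
\end{lemma}

\begin{proof}
The set of pairs of samples
\[
W\eqdef\Big\{(\bz,\bz'):\ \exists\theta\ \ \Big|\sum_{i=1}^N\big(I_A(z_i,\theta)-I_A(z_i',\theta)\big)\Big|>\frac{N\varepsilon}2\Big\}
\]
is definable, hence Borel. Suppose that $\bz$ violates~\eqref{eq:sets}, and fix a $\theta$ witnessing this. By Chebyshev's inequality, the empirical mean of $I_A(\cdot,\theta)$ on $\bz'\sim\mu^N$ is within $\varepsilon/2$ of its expectation with probability at least $1-1/(N\varepsilon^2)\ge1/2$. For such $\bz'$ we have $(\bz,\bz')\in W$. So $\bz$ lies in $H\eqdef\{\bz:\mu^N(W_\bz)\ge1/2\}$. By Fubini's theorem, $H$ is Borel and $\mu^N(H)\le2\mu^{2N}(W)$.

For $\sigma\in\{-1,1\}^N$, swapping $z_i$ with $z_i'$ whenever $\sigma_i=-1$ preserves $\mu^{2N}$. If the swapped pair lies in $W$, then $|\langle\sigma,w\rangle|>N\varepsilon/4$ for some $w\in\Pat_A(\bz)\cup\Pat_A(\bz')$. Put $\lambda\eqdef\ln(4/\delta)\ge1$. Since $D+\lambda\le K+\ln(1/\delta)$, condition~\eqref{eq:N} gives $N\varepsilon/4\ge14\sqrt{N(D+\lambda)}$. By Lemma~\ref{lem:signs}, for each fixed $(\bz,\bz')$, the swapped pair lies in $W$ for at most a fraction $2e^{-\lambda}=\delta/2$ of all $\sigma$. Averaging over $\sigma$ gives $\mu^{2N}(W)\le\delta/2$, so $\mu^N(H)\le\delta$.
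\end{proof}

Both main theorems are instances of the following statement.

\begin{theorem}[Uniform Convergence for Bounded Definable Functions]\label{thm:general}
Let $Z\subseteq\R^d$ and $\Theta\subseteq\R^P$ be non-empty definable sets, and let $h:Z\times\Theta\to[0,1]$ be definable. There is $K\ge3$, depending only on $h$, such that for every Borel probability measure $\mu$ on $Z$, all $\varepsilon>0$ and $0<\delta\le1$, and every $N$ satisfying~\eqref{eq:N},
\[
\sup_{\theta\in\Theta}\bigg|\int h(z,\theta)\,d\mu(z)-\frac1N\sum_{i=1}^Nh(z_i,\theta)\bigg|\le\varepsilon
\]
with probability at least $1-\delta$ over $\bz\sim\mu^N$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:sets} to the definable set
\[
A\eqdef\{(z,(\theta,r)):z\in Z,\ \theta\in\Theta,\ h(z,\theta)>r\}\subseteq\R^d\times\R^{P+1}.
\]
On $Z\times\Theta$ we have $h(z,\theta)=\int_0^1I_A(z,(\theta,r))\,dr$. By Fubini's theorem, the difference between the true and empirical means of $h(\cdot,\theta)$ is the average over $r\in[0,1]$ of the same difference for $I_A(\cdot,(\theta,r))$. When~\eqref{eq:sets} holds, each of these has absolute value at most $\varepsilon$.
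\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:class} and~\ref{thm:reg}]
The relation $y=f_\theta(x)$ says that there exist node states which equal $\Lambda x$ at the input nodes, satisfy the finitely many equations~\eqref{eq:net}, and give output $y$. This is a first-order formula in the gates, so $f$ is definable. Apply Theorem~\ref{thm:general} with $\Theta=\R^P$. For classification, take $Z=\R^{d_{in}}\times\{0,1\}$ and $h((x,y),\theta)=I\big(I_{(0,\infty)}(f_\theta(x))=y\big)$. For regression, take $Z=\R^{d_{in}}\times\R^{d_{out}}$ and $h((x,y),\theta)=\ell(f_\theta(x),y)$.
\end{proof}

\begin{remark}[The Constant in Terms of VC Dimension]
The appendix of~\cite{KCSKB} identifies the classification constant with the VC dimension of the classifiers. Lemma~\ref{lem:sets} gives this too, up to a universal factor. Take $A=\{(z,\theta):z\in Z,\ h(z,\theta)=1\}$ for the classification function $h$ above, and suppose the VC dimension is at most $q\in\Np$. A pattern of $A$ is determined by the labels that the classifier assigns. So, for $n\ge q$, Sauer's lemma~\cite{Sau} gives $\ln\Pi_A(n)\le q\ln(en/q)\le3q^{2/3}n^{1/3}$. For $n\le q$ we have $\ln\Pi_A(n)\le n\le q^{2/3}n^{1/3}$. Hence~\eqref{eq:D} holds with $D=6q$, and $K\le8q$.
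\end{remark}

\end{document}
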